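# Testing and Correcting Samplers That Need Not Be Self-Reducible

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-efficient testers for samplers assume that a sampler's answers on restricted inputs are consistent with its answers on the original input. This assumption cannot be checked efficiently, and we study the cost of removing it. We allow any stateless sampler on $\{0,1\}^n$ that accepts pinned variables, and a tester that can evaluate target probabilities. The raw output of such a sampler cannot be certified efficiently, so we certify a wrapper that makes $q$ sampler calls per output.

For every target, a test with $O(q^2)$ calls certifies that our wrapper is close to a distribution exceeding the target pointwise by a factor of at most $\exp(O(n\log q/q))$. For variation distance, we give a wrapper with $\widetilde O(\sqrt{\lambda n})$ calls and an estimator with $\widetilde O(n^2/\zeta^4)$ calls. For every sampler, the estimate bounds the wrapper's distance from above, up to error $\zeta$. It is accurate when the sampler is self-reducible with total influence at most $\lambda$ under all pinnings.

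For unrestricted targets and a test budget $n^3\le T\le 2^n$, the optimal overhead for variation distance is $\Theta(n/\log T)$. For product targets, polynomial-size tests and wrappers that use only sampler calls, it is $\widetilde\Theta(\sqrt n)$.

## 1 Introduction

Fast samplers for combinatorial problems often come without a proof of correctness. Chakraborty and Meel [8] proposed testing them on restricted versions of an input. Bhattacharyya, Chakraborty, Pote, Sarkar and Sen [6] carried this idea to problems whose variables can be pinned. Their algorithm CubeProbeEst estimates the distance from a sampler to a known target using $\widetilde O(n^2/\zeta^4)$ calls.

That guarantee requires the *sampler* to be self-reducible: its output on a pinned input must be its original output conditioned on the pins. The authors of [6] list this requirement as a limitation, and it is a serious one. Consider a sampler that answers the unpinned input from a fixed table of $n^{\log n}$ random solutions and is perfect on all other inputs. If there are exponentially many solutions, it is far from uniform. Yet polynomially many calls cannot distinguish it from a perfect sampler. Any program with a short random seed has a similarly small support.

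A guarantee for all samplers must therefore concern something other than the raw output. Following the self-testing and self-correcting paradigm [7], we let the user run a *wrapper* that makes a few calls per sample. One wrapper is immediate: call the sampler $n$ times and keep one bit from each answer [13]. The question is then:

> *How many calls per sample are needed before an arbitrary sampler can be certified?*

We show that constantly many calls certify a uniform sampler up to the loss of $\varepsilon n$ bits of entropy, with a test whose number of calls does not depend on $n$. For variation distance, the simple wrapper is optimal up to a logarithmic factor on general targets. On targets of bounded influence, $\widetilde O(\sqrt n)$ calls suffice.

**Organization of our paper.** Section 2 defines the model and Section 3 states the results. Section 4 gives the wrapper, the estimator and an overview of the analysis. Section 5 derives the testers. The remaining proofs are in the supplementary material.

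## 2 Preliminaries

Throughout, $n\ge2$, $0<\zeta\le 1/2$ and $t_+=\max(t,0)$. The notation $\widetilde O$ hides powers of $\log(n/\zeta)$. A *pinning* $\sigma$ is a partial assignment, which we identify with its subcube. For a set $D$ of variables, $\mu(x_D)$ is the $\mu$-probability of agreeing with $x$ on $D$.

**Samplers.** A *sampler* $G$ assigns to each pinning $\sigma$ a distribution $G_\sigma$ on the strings extending $\sigma$. Each call returns an independent draw. No relation between the distributions $G_\sigma$ is assumed. A failure or a malformed answer is replaced by a fixed extension of $\sigma$.

**Definition 1 (Self-reducible sampler).** $G$ is *self-reducible with law $P$* if $G_\sigma=P(\cdot\mid\sigma)$ whenever $P(\sigma)>0$. It is *perfect* for a target $Q$ if this holds with $P=Q$.

In [6] this condition is written for prefixes. We use it for all pinnings, and never for soundness.

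An *evaluation query* returns $Q(x)$ for a full assignment $x$. For a uniform target, this amounts to checking solutions and knowing their number.

**Definition 2 (Excess).** For $\Delta\ge0$, let
$$d_\Delta(R,Q)=\max_E\,\bigl(R(E)-e^\Delta Q(E)\bigr)=\mathbb E_{x\sim R}\Bigl(1-e^\Delta\frac{Q(x)}{R(x)}\Bigr)_+ .$$

Thus $d_0=d_{TV}$. If $Q$ is uniform on $A$, then $d_\Delta(R,Q)\le\varepsilon$ says that $R$ is $\varepsilon$-close to a distribution on $A$ of min-entropy at least $\ln|A|-\Delta$.

**Definition 3 (Influence).** $P$ has *influence at most $\lambda$* if, for every pinning of positive probability and every $i$,
$$\sum_k|\mathrm{Cov}(x_i,x_k\mid\sigma)|\le\lambda\,\mathrm{Var}(x_i\mid\sigma).$$

This is the total-influence form of spectral independence [3, 10]. One can take $\lambda=1$ for product distributions, $\lambda=2$ for uniform spanning trees, and $\lambda=O(1)$ for the hard-core model with a fixed uniqueness gap [10]. Every distribution has influence at most $n$.

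**Wrappers, estimators and testers.** A *wrapper* calls $G$ and outputs a string. We write $R$ for its output law.

**Definition 4 (Sound estimator).** An estimator is *$(\Delta,\zeta)$-sound* for a wrapper if, for every $G$ and $Q$, its output satisfies $\widehat d\ge d_\Delta(R,Q)-\zeta$ with probability at least $0.9$.

**Definition 5 (Scheme).** Let $q,T\ge1$. A *$(q,T,\Delta)$-scheme* for a class of targets consists of a tester and a wrapper, both possibly adaptive. The tester makes at most $T$ calls and evaluation queries, accepts or rejects, and may pass advice to the wrapper. The wrapper makes at most $q$ calls and at most $T$ evaluation queries. For each $Q$ in the class:

1. Every perfect sampler is accepted with probability at least $2/3$.
2. For every sampler, $\Pr[\text{accept and } d_\Delta(R,Q)>1/2]\le1/3$, where $R$ is the wrapper's law given the advice.

Our wrappers use neither advice nor evaluation queries.

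## 3 Our Results

The first theorem applies to every target.

**Theorem 6.** Let $2\le q\le n$ and $\Delta=140\,n\ln q/(q\zeta)$. There is a $q$-call wrapper with a $(\Delta,\zeta)$-sound estimator that makes $O(q^2/\zeta^2)$ calls. If $G$ is self-reducible with law $P$, then $R=P$, and $\widehat d\le d_{TV}(P,Q)+\zeta$ with probability at least $0.9$.

The second theorem removes the slack $\Delta$. Its estimator has the same sample complexity as CubeProbeEst.

**Theorem 7.** Let $1\le\lambda\le n$. There is a wrapper making $O(\sqrt{\lambda n}\,\log^2(n/\zeta))$ calls, with a $(0,\zeta)$-sound estimator that makes $\widetilde O(n^2/\zeta^4)$ calls. If $G$ is self-reducible and its law $P$ has influence at most $\lambda$, then $R=P$, and $|\widehat d-d_{TV}(P,Q)|\le\zeta$ with probability at least $0.9$.

Both estimators make $O(1/\zeta^2)$ evaluation queries and polynomially many arithmetic operations. Soundness does not depend on choosing $\lambda$ correctly.

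Some restriction on the target is necessary in Theorem 7, and the trade-off in Theorem 6 is optimal up to logarithmic factors.

**Theorem 8.** Every $(q,T,\Delta)$-scheme for uniform distributions on subsets of $\{0,1\}^n$ satisfies
$$q\,(\Delta+1)\log(nT)=\Omega(n).$$
This holds even if the number of solutions is known, and the sampler is promised to return a solution whenever the pinned input has one.

The square root is also necessary for wrappers of our kind.

**Theorem 9.** Consider a $(q,T,\Delta)$-scheme for product distributions whose wrapper makes no evaluation queries and receives $a$ bits of advice. Then
$$q\,\bigl(\Delta+a+q\log(2qT)\bigr)=\Omega(n).$$

**Novelty in our contributions.**

- Consistency between pinned inputs is needed only to accept good samplers. The guarantee on accepted samplers does not use it.
- Our wrapper keeps polynomially many bits from each answer, although no efficient test can verify their joint distribution. The certified entropy comes from the wrapper's private choice of which bits to keep.
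- Theorem 8 covers adaptive wrappers with unlimited computation and full access to the tester's transcript.

### 3.1 Related Works

The testers of [8, 16] require the sampler to behave consistently on modified formulas. Distance estimation has since been studied with subcube, prefix and autoregressive access [1, 6, 14, 19]. In those models the oracle describes the conditionals of one underlying distribution. We keep the outer estimator of [6] and replace its estimate of a point's mass.

Several ingredients are known:

- The exchangeability step in Lemma 12 is that of conditional importance sampling [4]. It was used to assess inference algorithms in [11], where the densities of the algorithm's internal choices are available. Here the densities of $G$ are unknown.
- Lemma 14 is a variant of the pinning lemma [17, 20]. A related $O(n/q)$ bound describes parallel decoding from exact marginals [15].
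- Lemma 15 is a trickle-down argument [2] along the field dynamics [9]. We include its proof for completeness.
- The $\sqrt n$ threshold is related to soft covering [21] and sample amplification [5].
- Our hard solution sets are a version of the random subcube model [18]. Codebooks of hidden size appear in lower bounds for diffusion sampling [22], and mixtures of many sizes appear in [23].

## 4 Estimator of Arbitrary Samplers

The wrapper takes rates $\rho_1,\dots,\rho_q\in(0,1]$ with $\rho_q=1$.

> **Algorithm 1: Splice**
>
> 1. Let $\sigma_1$ be the empty pinning.
> 2. For $j=1,\dots,q$:
>    - Draw $y^j\sim G_{\sigma_j}$.
>    - Put each free variable in $B_j$ independently with probability $\rho_j$.
>    - Set $\sigma_{j+1}=\sigma_j\cup y^j_{B_j}$.
> 3. Return $x=y^q$.

Once $x$ is known, each round is audited with fresh randomness. The audit has integer parameters $M$ and $r$.

> **Algorithm 2: Audit$(\sigma,\rho,y,B,x)$**
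>
> 1. From fresh calls to $G_\sigma$, compute positive reference marginals $g_i(0),g_i(1)$, summing to $1$, for each free $i$. Write $g(x_D)=\prod_{i\in D}g_i(x_i)$ and
> $$\kappa(z)=\prod_{i\text{ free}}\Bigl(1-\rho+\rho\,\frac{\mathbf 1[z_i=x_i]}{g_i(x_i)}\Bigr).$$
> 2. Generate $M-1$ independent *decoys* $(z,D)$. Draw $z\sim G_\sigma$, and put each free $i$ with $z_i=x_i$ in $D$ independently with probability $\rho/(\rho+(1-\rho)g_i(x_i))$.
> 3. Give each decoy the weight $\kappa(z)\,g(x_D)\,\mathsf{Inv}(D)$. Let $\Sigma$ be the sum of these weights.
> 4. Let $I_1,\dots,I_M$ be independent runs of $\mathsf{Inv}(B)$. Return
> $$\sum_{a=1}^M\frac{I_a}{\kappa(y)\,g(x_B)\,I_a+\Sigma}.$$

> **Algorithm 3: $\mathsf{Inv}(D)$**
>
> 1. For each $i\in D$, call $G$ on $\sigma\cup x_{D\cap[i-1]}$ until $r$ answers agree with $x_i$. Let $N_i$ be the number of calls.
> 2. Return $\prod_{i\in D}(N_i/r)$.

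> **Algorithm 4: SpliceEst**
>
> 1. Repeat $\alpha=\lceil8/\zeta^2\rceil$ times:
>    - Run Splice and audit each round, obtaining $S_1,\dots,S_q$.
>    - Set $S=\prod_jS_j$ and $\tau=(1-e^\Delta Q(x)S)_+$.
> 2. Return the average of the values $\tau$. If the call budget is exceeded, stop and return $1$.

$\mathsf{Inv}$ is the chain-rule estimator of [6], applied to a reciprocal probability. When $M=1$, Audit returns $1/(\kappa(y)g(x_B))$, and $\mathsf{Inv}$ is not run.

### 4.1 Theoretical Analysis of Our Estimator

**Parameters for Theorem 6.** Take $\rho_j=1/(q-j+1)$ and $M=1$. The reference uses $q-1$ calls. If $N$ of the answers have value $b$ at position $i$, set $g_i(b)=(N+1)/(q+1)$. The budget is $\alpha q^2$, which is the exact number of calls made.

**Parameters for Theorem 7.** Take $\Delta=0$ and $K=\lceil C\ln(n/\zeta)\rceil$ for a large constant $C$. Set
$$\theta=\frac1{400\sqrt{\lambda n}},\qquad \gamma=100\lambda\theta\le\frac14,\qquad \rho=\frac\theta K,$$
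$$q=\lceil K/\rho\rceil+1,\qquad r=\lceil2\rho n+K\rceil,\qquad M=\lceil2200q/\zeta^2\rceil .$$
Use $\rho_j=\rho$ for $j<q$. The reference is the empirical marginal from $\lceil K/\gamma^2\rceil$ calls, clipped to $[\gamma,1-\gamma]$. The budget is a large constant times $n^2K^4/\zeta^4$.

Both theorems are proved in Appendix B.

### 4.2 High-level Technical Overview

To certify $R$, we need an upper bound on $R(x)$ for a typical output $x$. Audit supplies one because, for every sampler, $\mathbb E[S\mid x]\le1/R(x)$. The true answer $y$ and the decoy answers come from the same unknown distribution, so its density cancels. A misleading value of $\mathsf{Inv}$ cannot violate this inequality.

It remains to show that little is lost when $G$ is self-reducible. Without decoys, a round loses at most $\ln\kappa(y)$ on average. This measures how much more $y$ resembles the final output than an independent sample would. The losses telescope to $O(n\log q/q)$.

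With bounded influence and $\rho\approx1/\sqrt{\lambda n}$, the quantity $\kappa(y)$ is bounded with high probability. The true answer then looks like one more decoy, and the loss per round falls to $O(1/M)$.

For the general lower bound, we group solutions into clusters of $\Theta(n)$ different sizes. A sampler can suppress most clusters undetected, provided it does so only when a cluster forms a tiny share of the pinned solutions. Under any one pinning, new clusters with a noticeable share account for only an $O(\log(nT)/n)$ fraction of the answers, on average. A wrapper with few calls never meets one.

## 5 From Estimator to Tester

SpliceTester runs SpliceEst with $\zeta=1/5$ and accepts if $\widehat d\le1/4$. A perfect sampler gives $\widehat d\le1/5$, and a sampler with $d_\Delta(R,Q)>1/2$ gives $\widehat d>3/10$, each with probability at least $0.9$. Thus Theorem 6 gives a scheme for all targets, and Theorem 7 gives one for targets of influence at most $\lambda$.

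To match Theorem 8 at $\Delta=0$, we record the block version of the simple wrapper. For $b=1$ it is essentially the algorithm of [6].

**Proposition 10.** For $1\le b\le n$, there is a wrapper with $q=\lceil n/b\rceil$ calls that preserves the law of every self-reducible sampler. For every sampler, $d_{TV}(R,Q)$ can be estimated within $\zeta$, with probability at least $0.9$, using $O(q^22^b/\zeta^4)$ calls.

**Corollary 11.** For large $n$ and $n^3\le T\le2^n$, the least $q$ admitting a $(q,T,0)$-scheme for all targets is $\Theta(n/\log T)$.

*Proof.* Apply Proposition 10 with $b=\lfloor\frac14\log_2T\rfloor$ and $\zeta=1/5$. The lower bound is Theorem 8. ∎

Splice also corrects some very bad samplers. Let $Q$ have influence at most $\lambda$, and let $T$ be the budget in Theorem 7. Suppose that each pinning is answered from its own fixed table of $100T^2$ perfect samples, so that a call uses only $O(\log(n/\zeta))$ random bits.

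The estimator reads some entry twice with probability at most $0.005$, so $\widehat d\le\zeta$ with probability at least $0.895$. By soundness, $d_{TV}(R,Q)\le2\zeta$ for at least three quarters of the choices of tables.

## 6 Conclusion

The self-reducibility assumption can be removed from the soundness of sampler testing, at the price of extra calls per sample. For polynomial-size tests and variation distance, that price is $\Theta(n/\log n)$ in general and $\widetilde O(\sqrt n)$ under bounded influence. It is constant if a small linear loss of entropy is acceptable.

**Limitations of our work.** We certify the wrapper's output, and we need independent calls and evaluation access to the target. Theorem 9 does not cover wrappers with evaluation queries or long advice. For intermediate $\lambda$, we do not know whether $\sqrt{\lambda n}$ is optimal. We prove no useful influence bound for linear extensions or perfect matchings. The constants are not tuned, and we report no experiments.

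---

# Supplementary Material

## A Useful Probability Facts

Besides the inequalities of Markov, Chebyshev, Chernoff and Hoeffding, we use the following facts.

- **(F1)** If $N$ is the number of Bernoulli$(p)$ trials needed for $r$ successes, then $pN/r$ has mean $1$ and second moment at most $1+1/r$.
- **(F2)** If $N\sim\mathrm{Bin}(q-1,p)$, then $\mathbb E[1/(N+1)]\le\min(1,1/(qp))$.
- **(F3)** The expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement [12].
- **(F4)** For $a,b\ge0$, we have $(1-ab)_+\le(1-a)_++(1-b)_+$.

## B Analysis of Estimator SpliceEst

### B.1 Correctness of Audit

**Lemma 12.** Let $G$ be any sampler, and let $\mathsf{Inv}$ be any randomized procedure with positive finite output. The output $X$ of Splice satisfies $\mathbb E\bigl[S\,\mathbf 1[X=x]\bigr]\le1$ for every $x$. Consequently $\mathbb E\tau\ge d_\Delta(R,Q)$.

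*Proof.* Fix $x$, a round $j$ whose pinning $\sigma$ agrees with $x$, and the reference $g$. Suppose that $m$ variables are free. If $\kappa(z)>0$, the decoy rule gives
$$\Pr[D\mid z]=\frac{\rho^{|D|}(1-\rho)^{m-|D|}\,\mathbf 1[z_D=x_D]}{\kappa(z)\,g(x_D)}.$$
If $\kappa(z)=0$, the numerator vanishes for every $D$. Hence the round's own pair $(y,B)$ satisfies, for every $f\ge0$,
$$\mathbb E\bigl[\mathbf 1[y_B=x_B]\,f(y,B)\bigr]=\mathbb E\bigl[\kappa(z)\,g(x_D)\,f(z,D)\bigr].\tag{1}$$

Compute $S_j$ with respect to the fixed string $x$. Its $M$ summands have the same law, so (1) gives
$$\mathbb E\bigl[\mathbf 1[y_B=x_B]\,S_j\bigr]=M\,\mathbb E\,\frac{w_1}{w_1+\dots+w_M}\le1 .$$
Here $w_1,\dots,w_M$ are independent decoy weights, and $0/0=0$.

The event $X=x$ is the intersection of the events $y^j_{B_j}=x_{B_j}$. Taking conditional expectations from round $q$ back to round $1$ proves the first claim. Thus $\mathbb E[S\mid X]\le1/R(X)$. The second claim follows from Jensen's inequality, since $\tau$ is convex and nonincreasing in $S$. ∎

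**Soundness in Theorems 6 and 7.** Apply Lemma 12 to the version of $\mathsf{Inv}$ that stops each count $N_i$ as soon as it exceeds the budget. SpliceEst either agrees with this version or returns $1$. By Hoeffding's inequality, $\widehat d\ge d_\Delta(R,Q)-\zeta$ except with probability $e^{-16}$. ∎

In Sections B.2–B.5, $G$ is self-reducible with law $P$. We write $\mu_j=P(\cdot\mid\sigma_j)$ and $Y=P(X)S$. We ignore the budget until Section B.5.

**Lemma 13.** For such a sampler, $R=P$. Given $\sigma_j$ and $\sigma_{j+1}$, the strings $y^j$ and $X$ are independent with law $\mu_{j+1}$. Moreover,
$$Y=\prod_j\mu_j(X_{B_j})S_j,\qquad \mathbb EY\le1,\qquad \mathbb E\tau\le d_{TV}(P,Q)+\mathbb E(1-e^\Delta Y)_+ .$$

*Proof.* The sets $B_j$ are chosen without looking at the answers. Given these sets, Splice samples $P$ by the chain rule, and later rounds see $y^j$ only through $\sigma_{j+1}$. This proves the first two claims and the product formula. Lemma 12 gives $\mathbb EY\le\sum_xP(x)=1$. The last bound is (F4) with $a=Q(X)/P(X)$ and $b=e^\Delta Y$. ∎

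### B.2 Proof of Theorem 6

**Lemma 14.** With the parameters of Theorem 6, $\mathbb E[-\ln Y]\le65\,n\ln q/q$.

*Proof.* Since $M=1$, round $j$ contributes
$$\ln\kappa(y^j)+\ln\frac{g(X_{B_j})}{\mu_j(X_{B_j})}$$
to $-\ln Y$. The second term has nonpositive mean by Jensen's inequality. We bound the first term one variable at a time.

Condition on $\sigma_j$ and let $i$ be free. Write $p$ and $p'$ for the marginals of $x_i$ under $\mu_j$ and $\mu_{j+1}$. By Lemma 13,
$$\Pr[y^j_i=X_i=b]=p(b)^2+\mathrm{Var}\,p'(b).$$
The reference is independent of $(y^j,X)$, and (F2) gives
$$\mathbb E\frac1{g_i(b)}\le\Bigl(1+\frac1q\Bigr)\min\Bigl(q,\frac1{p(b)}\Bigr)\le\frac3{p(b)+1/q}.$$
Using $\ln(1+t)\le t$, the contribution of $i$ to $\mathbb E\ln\kappa(y^j)$ is therefore at most
$$\rho_j\Bigl(\frac1q+3\sum_b\frac{\mathrm{Var}\,p'(b)}{p(b)+1/q}\Bigr).\tag{2}$$

With our rates, each variable is pinned in an independent, uniformly random round. Let $a_j(b)$ be $1/q$ plus the conditional probability of $X_i=b$, given the variables *other than $i$* pinned before round $j$. This is a martingale with values in $[1/q,2]$, and it is independent of the round in which $i$ is pinned. Separating the case $i\in B_j$ gives
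$$\mathrm{Var}\,p'(b)\le\rho_jp(b)+\mathbb E\bigl[(a_{j+1}(b)-a_j(b))^2\mid\sigma_j\bigr].$$

For $a,a'\in(0,2]$,
$$\frac{a'-a}a-\ln\frac{a'}a=\int_a^{a'}\frac{t-a}{at}\,dt\ge\frac{(a'-a)^2}{4a}.$$
Summing along the martingale gives $\sum_j\mathbb E[(a_{j+1}-a_j)^2/a_j]\le4\ln(2q)$.

Finally, $\rho_j\Pr[i\text{ is free in round }j]=1/q$. The expected sum of (2) over the rounds is thus at most
$$\frac1q\Bigl(1+6\sum_j\rho_j+24\ln(2q)\Bigr)\le\frac{65\ln q}q .$$
Summing over $i$ completes the proof. ∎

Since $\mathbb E(\ln Y)_+\le\mathbb EY\le1$, we get $\mathbb E(-\ln Y)_+\le70\,n\ln q/q$.  Markov's inequality gives $\Pr[Y<e^{-\Delta}]\le\zeta/2$. By Lemma 13, $\mathbb E\tau\le d_{TV}(P,Q)+\zeta/2$. The empirical average exceeds its mean by $\zeta/2$ with probability at most $e^{-4}$. This proves Theorem 6. ∎

### B.3 Concentration under Bounded Influence

We write $C_{ik}$ for covariances and $v_i=C_{ii}$. Influence at most $\lambda$ implies
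$$\mathrm{Var}\Bigl(\sum_iu_i(x_i)\Bigr)\le\lambda\sum_i\mathrm{Var}\,u_i(x_i),\tag{3}$$
because each $u_i$ is affine and $|c_ic_k|\le(c_i^2+c_k^2)/2$.

**Lemma 15.** Let $\mu$ have influence at most $\lambda$, where $\lambda\ge1$. Let $U=\sum_iu_i(x_i)$ with $|u_i|\le1/(4\lambda)$, and let $\mu^s\propto e^{sU}\mu$. Then:

1. $\mu^s(x_i=b)\le e\,\mu(x_i=b)$ for all $i$, $b$ and $s\in[0,1]$.
2. $\ln\mathbb E_\mu e^U\le\sum_i\mathbb E_\mu[u_i+3\lambda u_i^2]$.

*Proof.* Up to an additive constant, $u_k=h_k\mathbf 1[x_k=b_k]$ with $0\le h_k\le h:=1/(2\lambda)$. Let $\Lambda(s)\ge1$ be the least influence bound for $\mu^s$. It is the maximum of finitely many continuous functions of $s$.

Expand $\prod_k\bigl(1+(e^{\delta h_k}-1)\mathbf 1[x_k=b_k]\bigr)$. This writes $\mu^{s+\delta}$ as a mixture of pinnings of $\mu^s$. The single pin $x_k=b_k$ has weight $\delta h_kp_k+O(\delta^2)$, where $p_k=\mu^s(x_k=b_k)$. Pinnings of two or more variables have total weight $O(\delta^2)$. Hence the covariance matrix of the component means has entries
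$$\delta\sum_{k:\,p_k>0}h_k\frac{C_{ik}C_{kl}}{p_k}+O(\delta^2).$$
Since $v_k\le p_k$, its $i$th absolute row sum is at most $\delta h\Lambda(s)^2v_i+O(\delta^2)$.

The average covariance within the components has $i$th absolute row sum at most $\Lambda(s)\mathrm{Var}_{\mu^{s+\delta}}(x_i)$. The same reasoning applies after any pinning of $\mu$. The law of total covariance therefore gives
$$\Lambda(s+\delta)\le\Lambda(s)+\delta h\Lambda(s)^2+O(\delta^2).$$
Thus $1/\Lambda(s)\ge1/\lambda-hs$, and $\Lambda\le2\lambda$ on $[0,1]$.

Now $\frac d{ds}\mu^s(x_i=b)\le2\lambda hv_i\le\mu^s(x_i=b)$, which proves part 1. By (3) and part 1, the second derivative of $s\mapsto\ln\mathbb E_\mu e^{sU}$ is at most $2e\lambda\sum_i\mathbb E_\mu u_i^2$. Taylor's formula proves part 2. ∎

Call a reference *accurate* if $|g_i(1)-\mu(x_i=1)|\le\gamma$ for every free $i$.

**Lemma 16.** Let $\mu$ have at most $n$ free variables and influence at most $\lambda$. Let $g$ be accurate, with values in $[\gamma,1-\gamma]$. Draw $y\sim\mu$, choose $B$ at rate $\rho=\theta/K$, and draw $x\sim\mu(\cdot\mid y_B)$. Then
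$$\Pr[\kappa(y)>e]\le2e^{-K}.$$

*Proof.* Put $s_i^2=g_i(0)g_i(1)\ge\gamma/2$ and $\xi_i(b)=(b-g_i(1))/s_i$. Direct calculation gives
$$\xi_i(b)\xi_i(b')=\frac{\mathbf 1[b=b']}{g_i(b)}-1,\qquad \xi_i^2=1+\frac{1-2g_i(1)}{s_i}\,\xi_i .\tag{4}$$
Thus $\kappa(y)\le e^{\rho Z}$, where $Z=\sum_i\xi_i(x_i)\xi_i(y_i)$. By Markov's inequality, it suffices to prove $\mathbb Ee^{\theta Z}\le2$.

For a distribution $\nu$, let $a_i=\mathbb E_\nu\xi_i$ and $\Phi(\nu)=\sum_ia_i^2$. By (4),
$$\mathbb E_\nu\xi_i^2\le1+|a_i|/s_i .\tag{5}$$

*Step 1: the unpinned variables.* Condition on $B$ and $y_B$, and let $\nu=\mu(\cdot\mid y_B)$. Now $x$ and $y$ are independent with law $\nu$. Set $u_i=\theta\xi_i(x_i)\xi_i(y_i)$, so that $|u_i|\le\theta/\gamma=1/(100\lambda)$.

Apply Lemma 15(2) in $x$. The resulting exponent is a sum of functions of the individual $y_i$, each of absolute value at most $1.03\,\mathbb E_x|u_i|$. Applying the lemma again in $y$ gives
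$$\ln\mathbb E[e^{\theta Z}\mid\nu]\le\sum_i\mathbb E[u_i+7\lambda u_i^2].$$
Here $\mathbb Eu_i=\theta a_i^2$, and (5) gives $\mathbb Eu_i^2\le\theta^2(2+4a_i^2/\gamma)$. Therefore
$$\ln\mathbb E[e^{\theta Z}\mid\nu]\le14\lambda\theta^2n+2\theta\,\Phi(\nu).\tag{6}$$

*Step 2: the pinned variables.* Reveal the coordinates of $y$ at independent exponential times of rate $1$, and let $\nu_t$ be the conditional law at time $t$. Then $\nu$ is distributed as $\nu_{t_0}$, where $t_0=-\ln(1-\rho)\le2\theta$.

Consider revealing a coordinate $k$ with $v_k>0$, all moments being taken under the current law. The mean of coordinate $i$ moves by
$$\delta_{ki}=C_{ki}(y_k-\mathbb Ey_k)/v_k,\qquad\text{and}\qquad \sum_i|\delta_{ki}|\le\lambda .$$
So $\Phi$ changes by $F_k+H_k$, where
$$F_k=2\sum_i\frac{a_i\delta_{ki}}{s_i},\qquad H_k=\sum_i\frac{\delta_{ki}^2}{s_i^2}.$$
We have $\mathbb EF_k=0$. Since $|a_i|/s_i\le1/\gamma$ and $|\delta_{ki}|\le1$, both $|F_k|$ and $H_k$ are at most $2\lambda/\gamma$.

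Next, $\mathbb E\delta_{ki}^2=C_{ki}^2/v_k\le|C_{ki}|$, and (5) gives $v_i/s_i^2\le2+a_i^2/\gamma$. Hence
$$\sum_k\mathbb EH_k\le\lambda\sum_i\frac{v_i}{s_i^2}\le2\lambda n+\frac{\lambda\Phi}\gamma .$$
By Cauchy–Schwarz and $v_i\le1/4$,
$$\sum_k\mathbb EF_k^2\le4\lambda\sum_{k,i}|C_{ki}|\frac{a_i^2}{s_i^2}\le\frac{2\lambda^2\Phi}\gamma .$$

For $0\le\beta\le4\theta$ we have $\beta|F_k+H_k|\le0.16$. Using $e^z-1\le z+z^2$ and $\lambda\theta\le1/400$, we obtain
$$\sum_k\mathbb E\bigl[e^{\beta(F_k+H_k)}-1\bigr]\le\beta\Bigl(3\lambda n+\frac{2\lambda\Phi}\gamma\Bigr).$$
With $\beta(t)=4\theta e^{-2\lambda t/\gamma}$, it follows that $\exp\bigl(\beta(t)\Phi(\nu_t)-12\theta\lambda nt\bigr)$ is a supermartingale.

We have $\beta(t_0)\ge2\theta$, and accuracy gives $\Phi(\mu)\le2\gamma n$. Therefore
$$\ln\mathbb Ee^{2\theta\Phi(\nu)}\le8\theta\gamma n+24\lambda\theta^2n=824\lambda\theta^2n .$$
Together with (6), this gives $\ln\mathbb Ee^{\theta Z}\le838/160000<\ln2$. ∎

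### B.4 Accuracy in Theorem 7

Assume that $P$ has influence at most $\lambda$. Condition on the run of Splice and on all the references. The variables $V_j=\mu_j(x_{B_j})S_j$ are then independent, and $Y=\prod_jV_j$. Put
$$w_j=\frac{\kappa(y^j)\,g(x_{B_j})}{\mu_j(x_{B_j})}.$$

**Lemma 17.** If $|B_j|\le r$, then under this conditioning
$$\mathbb E\sqrt{V_j}\ge1-e(w_j+1)/M.$$

*Proof.* We drop the index $j$. By (F1), $\mathbb E\,\mathsf{Inv}(D)=1/\mu(x_D)$. Applying (1) with $f(z,D)=1/\mu(x_D)$ shows that each decoy weight has mean $1$. Thus $\mathbb E\Sigma\le M$.

The variables $J_a=\mu(x_B)I_a$ are independent, with mean $1$ and second moment at most $(1+1/r)^{|B|}\le e$. In terms of them,
$$V=\sum_a\frac{J_a}{wJ_a+\Sigma}.$$
As a function of $\Sigma$, this is decreasing and log-convex, so $\sqrt V$ is convex. Jensen's inequality gives $\mathbb E\sqrt V\ge\mathbb E\sqrt{V'}$, where
$$V'=\frac1M\sum_a\frac{J_a}{1+wJ_a/M}.$$

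The mean $m$ of $V'$ lies in $[1-ew/M,\,1]$, and its variance is at most $e/M$. Since $\sqrt t\ge(3t-t^2)/2$ for all $t\ge0$,
$$\mathbb E\sqrt{V'}\ge\frac{3m-m^2-e/M}2\ge m-\frac eM.\qquad∎$$

Call a repetition *bad* if any of the following occurs:

- a reference is inaccurate;
- a variable is still free in round $q$;
- some round $j<q$ has $|B_j|>r$ or $\kappa(y^j)>e$.

Each reference marginal is inaccurate with probability at most $2e^{-2K}$, and each variable survives to round $q$ with probability at most $e^{-K}$. Also $\Pr[|B_j|>r]\le e^{2\rho n-r}\le e^{-K}$ for $j<q$. With Lemma 16, a repetition is bad with probability $O(qne^{-K})$. This is at most $\zeta^2/1000$ when $C$ is large.

We have $\mathbb E[g(X_{B_j})/\mu_j(X_{B_j})]\le1$, and hence $\mathbb E\bigl[w_j\mathbf 1[\text{not bad}]\bigr]\le e$. Multiplying the bounds of Lemma 17 gives
$$\mathbb E\sqrt Y\ge1-\frac{\zeta^2}{1000}-\frac{e(e+1)q}M\ge1-\frac{\zeta^2}{100}.$$
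Since $\mathbb EY\le1$,
$$\mathbb E(1-Y)_+\le2\sqrt{\mathbb E(1-\sqrt Y)^2}\le2\sqrt{2-2\,\mathbb E\sqrt Y}\le\zeta/2 .$$
By Lemmas 12 and 13, $\mathbb E\tau$ lies between $d_{TV}(P,Q)$ and $d_{TV}(P,Q)+\zeta/2$. The average is therefore within $\zeta$ of $d_{TV}(P,Q)$, except with probability $2e^{-4}$.

### B.5 Sample Complexity

It remains to show that the budget is rarely exceeded. Fix a round $j<q$, its law $\mu=\mu_j$ and an accurate reference. We average over $x\sim\mu$.

Inside $\mathsf{Inv}(D)$, variable $i\in D$ costs $r/\mu(x_i\mid x_{D\cap[i-1]})$ calls in expectation. The true block $B$ is independent of $x$, so $\mathsf{Inv}(B)$ costs at most $2r\rho n$ calls on average.

A decoy block does depend on $x$. Given $z$ and $x$, it contains $k$ with a probability $\pi_k(x_k)$ satisfying
$$\pi_k(x_k)\le\frac{\rho\,\mathbf 1[x_k=z_k]}{g_k(z_k)}\le\frac1{100\lambda}.$$
Condition on $z$, on $D'=D\cap[i-1]$ and on $x_{D'}$. The law of $x$ is then $\mu(\cdot\mid x_{D'})$ tilted by $\prod(1-\pi_k(x_k))$, over the free $k<i$ outside $D'$. By Lemma 15(1), this tilt increases a marginal by a factor of at most $e$. Variable $i$ therefore costs at most $er\rho/g_i(z_i)$ calls on average. Accuracy gives $\mathbb E[1/g_i(z_i)]\le4$, so a decoy costs at most $1+4er\rho n$ calls.

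Since $r\rho n=O(n/\lambda)$, all such rounds together cost
$$O\bigl(\alpha q(M+K)\,n/\lambda\bigr)=O(n^2K^4/\zeta^4)$$
calls in expectation. Final rounds with no free variable fit within the same bound.

With probability at least $0.99$, no repetition is bad, so no other kind of round occurs. Markov's inequality then bounds the probability of exceeding the budget by $0.02$. As $2e^{-4}+0.02<0.1$, Theorem 7 follows. ∎

### B.6 Proof of Proposition 10

Run Splice with fixed blocks $B_1,\dots,B_q$ of size at most $b$. For every sampler, $R(x)=\prod_jG_{\sigma_j}(x_{B_j})$. This equals $P(x)$ if $G$ is self-reducible with law $P$.

Let $r=\lceil8q/\zeta^2\rceil$. Let $N_j$ count the calls to $G_{\sigma_j}$ until $r$ answers agree with $x$ on $B_j$, and put $S=\prod_j(N_j/r)$. By (F1), given $x$, the variable $R(x)S$ has mean $1$ and variance at most $e^{q/r}-1\le\zeta^2/4$. Jensen's inequality and (F4) place $\mathbb E(1-Q(x)S)_+$ between $d_{TV}(R,Q)$ and $d_{TV}(R,Q)+\zeta/2$.

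Averaging over $x$ gives $\mathbb EN_j\le r2^b$. Average $\lceil8/\zeta^2\rceil$ repetitions, with a budget of $100$ times the resulting bound on the expected cost. The inequalities of Hoeffding and Markov finish the proof. ∎

## C Lower Bounds

### C.1 Proof of Theorem 8

Suppose that a scheme has $q(\Delta+1)\log(nT)<cn$ for a small constant $c$. Set
$$k=\lceil50(\Delta+1)\rceil,\qquad \ell=\lfloor n/k\rfloor,\qquad L=\lfloor\ell/20\rfloor,\qquad w=\lceil3\log_2(nT)\rceil+20 .$$
For small enough $c$, we have $L\ge10^4qw$ and $q,k\le n$. We may assume that the algorithms respect their query bounds on every oracle.

**The solution set.** Divide $k\ell$ variables into $k$ groups of size $\ell$, and require the remaining variables to be zero. In each group, choose the following *pieces* independently and uniformly at random:

- $L2^{4L}$ points, called *dust*;
- for each integer $d$ with $L<d\le2L$, a family of $2^{4L-d}$ subcubes of dimension $d$, called *clusters*.

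A solution is a string that lies in a piece in every group.

For a pinning $\sigma$ of $s$ variables in a group, write $t=4L-s$. Call $\sigma$ *shallow* if $t\ge w$. A cluster $C$ is *light at $\sigma$* if $\sigma$ is shallow and $|C\cap\sigma|\le2^{t-w}$.

Call the instance *good* if, in every group:

- (a) the pieces are disjoint;
- (b) every shallow $\sigma$ contains at least $L2^{t-1}$ dust points.

By the Chernoff bound and a union bound, the instance fails to be good with probability at most
$$k\Bigl((2L2^{4L})^22^{-\ell}+3^\ell e^{-L2^w/8}\Bigr)\le0.001 .$$
Every good instance has exactly $(2L2^{4L})^k$ solutions. We give this number to the algorithms, so evaluation queries are just membership queries.

**Two samplers.** Both samplers treat the groups independently. The *honest* sampler picks a piece $C$ with probability proportional to $|C\cap\sigma|$ and returns a uniform point of $C\cap\sigma$. If no piece meets $\sigma$, it fills the free variables with zeros. On a good instance it is perfect.

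For the *cheating* sampler, first mark each cluster independently with probability $1/10$ and fix the marks. On a call, it picks pieces honestly until it keeps one. It keeps a light cluster exactly when that cluster is marked, and it keeps any other piece with probability $1/10$. It then returns a uniform point of the kept piece inside $\sigma$. On a good instance, it returns a solution whenever the pinned input has one.

A *run* consists of the tester followed by one execution of the wrapper.

**Lemma 18.** Fix a good instance. An honest run and a cheating run with random marks can be coupled so that, with probability at least $0.999$, they agree and every cluster returned while light is marked.

*Proof.* Implement the honest sampler by the same loop, with a fresh $1/10$-coin for every pick. Reveal each mark when its cluster is first picked while light, and use it as that pick's coin. The runs agree until some cluster is picked twice while light.

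By (b), a pick equals a given light cluster with probability at most $2^{-w}$. Let $N=T+q$. In the honest run, the number of picks in a group is at most a sum of $N$ geometric variables of mean $10$. This sum is determined by the coins and has second moment at most $200N^2$. The probability of a repetition in some group is thus at most $100kN^22^{-w}\le0.001$. ∎

A *point query* is a membership query or the final output, so there are at most $2T+1$ of them. A cluster is *discovered* when it is first returned by a call or first contains a queried point. A discovery is *useful* if it is made by a point query, or by a wrapper call at which the cluster is not light.

**Lemma 19.** Fix a group whose dust satisfies (b), and leave its clusters random. An honest run makes a useful discovery in this group with probability at most $10qw/L$.

*Proof.* Let $m(\sigma)$ be the number of dust points in $\sigma$. For a uniformly random $d$-dimensional subcube $C$, define
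$$\phi_d(\sigma)=2^{4L-d}\;\mathbb E\Bigl[\mathbf 1[C\text{ is not light at }\sigma]\,\frac{|C\cap\sigma|}{|C\cap\sigma|+m(\sigma)}\Bigr],$$
with $0/0=0$. We first show that, for every $\sigma$,
$$\sum_d\phi_d(\sigma)\le9w/L.\tag{7}$$

Let $f$ be the number of free coordinates of $C$ that $\sigma$ leaves unpinned, and let $h_d(f)$ be its probability mass function. Given $f$, the subcube meets $\sigma$ with probability $2^{d-s-f}$, and then $|C\cap\sigma|=2^f$. For shallow $\sigma$, property (b) gives
$$\phi_d(\sigma)\le\sum_{f>t-w}h_d(f)\min\bigl(2^{t-f},\,2/L\bigr).$$

Order the $\ell$ variables at random, and let the first $d$ be the free coordinates of $C$. The $\ell-s$ unpinned variables split the $\ell+1$ prefix lengths into $\ell-s+1$ exchangeable intervals, one for each value of $f$. Hence
$$\sum_dh_d(f)\le\frac{\ell+1}{\ell-s+1}\le2 .$$
The terms with $f\le t+w$ contribute at most $8w/L$ to (7). The remaining terms contribute at most $2^{1-w}\le w/L$.

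If $\sigma$ is not shallow, remove pins until $s=4L-w$. At least $4/5$ of the variables are then unpinned. By (F3), the expected number of clusters meeting the enlarged subcube is at most
$$\sum_d2^w\,\mathbb E\,2^{-f}\le L2^w(3/5)^L\le9w/L.$$
This completes the proof of (7).

We now handle adaptivity. Fix one cluster $C$ of dimension $d$, and couple the run with the run on the instance from which $C$ is deleted. They agree until $C$ is discovered, and the second run is independent of $C$. This has two consequences:

- A point query discovers $C$ with probability at most $(2T+1)2^{d-\ell}$.
- The wrapper's $j$th call discovers $C$ usefully with probability at most $2^{d-4L}\,\mathbb E'\phi_d(\sigma_j)$. Here $\sigma_j$ is the pinning in that call, and $\mathbb E'$ refers to the run without $C$.

By symmetry among the clusters of dimension $d$, some call returns $C$ with probability at most $(T+q)2^{d-4L}$. So the two runs differ with probability at most $(3T+q+1)2^{-2L}\le2^{-L}$. Since $0\le\phi_d\le1$, we may replace $\mathbb E'\phi_d(\sigma_j)$ by $\mathbb E\phi_d(\sigma_j)+2^{-L}$, where $\mathbb E$ refers to the original run.

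Sum over all clusters and all $j$, and apply (7). The probability of a useful discovery is at most
$$(2T+1)L2^{4L-\ell}+q\bigl(9w/L+L2^{-L}\bigr)\le10qw/L.\qquad∎$$

**Completing the proof.** In the cheating run, let $E_i$ be the union of the unmarked clusters of group $i$ that were not returned to the tester. Let $\mathcal F$ be the set of strings that lie in $E_i$ for at most $k/5$ groups $i$. This set is fixed before the wrapper starts.

Suppose that the instance is good and the coupling succeeds. The output can then lie in $E_i$ only if group $i$ has a useful discovery. By Lemma 19, this has probability at most $0.001$ for each $i$. Markov's inequality gives
$$\Pr[\text{good and output}\notin\mathcal F]\le0.001+0.005 .$$
A second application gives $\Pr[\text{good and }R(\mathcal F)<0.9]\le0.06$.

On the other hand, each cluster holds at most a $2^{-2L}$ share of its group's cluster points. By Chebyshev's inequality, the marked share is at most $0.15$ in every group, except with probability $0.001$. The clusters returned to the tester hold a share of at most $T2^{-2L}\le0.05$.

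Clusters make up half of each group's solutions, so $E_i$ has probability at least $0.4$ under $Q$. The groups are independent under $Q$, and Hoeffding's inequality gives
$$Q(\mathcal F)\le e^{-0.08k}\le e^{-4(\Delta+1)}.$$
Outside the exceptional events, $d_\Delta(R,Q)\ge0.9-e^{-4}>1/2$.

Combine this with completeness and Lemma 18. With probability at least $0.999\cdot\frac23-0.062>\frac13$, the instance is good, the tester accepts the cheating sampler, and $d_\Delta(R,Q)>1/2$. Fixing a suitable instance and marks contradicts soundness. ∎

### C.2 Proof of Theorem 9

Choose $p_1,\dots,p_n$ independently and uniformly from $(0,1)$, and let $Q$ be the product distribution with these means. Draw a table of $N=100(T+q)^2$ independent samples from $Q$. The cheating sampler picks a uniform table entry and overwrites the pinned variables.

Until an entry is picked twice, its answers are those of a perfect sampler. So the tester accepts with probability at least $2/3-0.005$, even if it knows $Q$.

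We may assume that the wrapper makes exactly $q$ calls. Let $\mathbf z$ be the tuple of table strings behind these calls. Given $\mathbf z$ and the advice $\omega$, the output has a law $W_\omega(\cdot\mid\mathbf z)$ that does not otherwise depend on $Q$. Every tuple of table positions has probability $N^{-q}$, so
$$R(x)\ge N^{-q}\,W_\omega(x\mid\mathbf z).\tag{8}$$

With probability at least $0.995$, the wrapper's positions are distinct. Conditioned on this event and on $Q$, the tuple $\mathbf z$ consists of $q$ independent samples from $Q$. The posterior of $(p_i)$ is then a product of beta distributions, with
$$\mathbb E\,\mathrm{Var}(p_i\mid\mathbf z)=\frac1{6(q+2)}.$$

Both $\sqrt{p_i}$ and $\sqrt{1-p_i}$ have posterior variance at least $\mathrm{Var}(p_i\mid\mathbf z)/4$. Therefore
$$\sum_x\Bigl(\mathbb E\bigl[\sqrt{Q(x)}\mid\mathbf z\bigr]\Bigr)^2\le\prod_i\Bigl(1-\tfrac12\mathrm{Var}(p_i\mid\mathbf z)\Bigr).$$
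The factors on the right are independent. For each fixed $\omega$, the inequalities of Cauchy–Schwarz and Jensen give
$$\mathbb E\sum_x\sqrt{Q(x)\,W_\omega(x\mid\mathbf z)}\le\exp\Bigl(-\frac n{24(q+2)}\Bigr).\tag{9}$$

Now use $1-d_\Delta(R,Q)=\mathbb E_{x\sim R}\min(1,e^\Delta Q(x)/R(x))$ and $\min(1,t)\le\sqrt t$. Applying (8), and summing (9) over the $2^a$ advice strings, gives
$$\mathbb E\bigl[1-d_\Delta(R,Q)\bigr]\le0.005+2^ae^{\Delta/2}N^{q/2}\exp\Bigl(-\frac n{24(q+2)}\Bigr).$$

Suppose that $q(\Delta+a+q\log(2qT))<cn$ for a small enough constant $c$. Then the right side is at most $0.01$, so $d_\Delta(R,Q)>1/2$ with probability at least $0.98$. With probability greater than $1/3$, this happens and the tester accepts. Fixing a suitable target and table contradicts soundness. ∎
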